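# On the Complexity of Pathfollowing under the Enlarged Mangasarian-Fromovitz Constraint Qualification

Claude

*Autonomous unpublished manuscript*

## Abstract

The Enlarged Mangasarian-Fromovitz Constraint Qualification (EnMFCQ) is a condition under which pathfollowing reaches a solution from an arbitrary starting point. We ask what it costs to reach that solution by any method. Three problems are shown to be complete for the class UEOPL (Unique End of Potential Line): solving $n$ equations in $n$ unknowns under the EnMFCQ, inverting a map under the hypothesis of Hadamard's theorem, and solving a nonlinear complementarity problem with a uniform P-function. Here the functions are smooth and computable in polynomial time, the dimension is part of the input, and a condition bound and the accuracy are given in binary. In the black-box model each problem requires at least $2^n-1$ evaluations, even for randomized methods, on instances whose condition bound and accuracy have polynomially many digits. Both lower bounds carry over to finding a feasible point of a nonlinear program under the EnMFCQ.

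## 1 Introduction

Let the nonlinear program

$$(P)\qquad \min\{f(x)\mid x\in M\},\qquad M:=\{x\in\mathbb R^n\mid h_i(x)=0,\ i\in I,\ \ g_j(x)\le 0,\ j\in J\},$$

be given, with $I=\{1,\dots,m\}$, $J$ finite and $C^2$ data. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $E:=\{x\mid |x|\le 1\}$.

Guddat, Guerra and Nowack [13] embed $(P)$ into one-parametric problems that model penalty, exact penalty and Lagrange multiplier methods. They ask when stationary points can be followed along a discretization $0=t_0<\dots<t_T=1$ from an arbitrary starting point. For the first two embeddings their answer is, up to generic regularity, the EnMFCQ (cf. also [11]). With their ball normalized to $E\supseteq M$, it requires for each $x\in E$:

- (A1) $Dh_i(x)$, $i\in I$, are linearly independent;
- (A2) there is a $\xi$ with $h_i(x)+Dh_i(x)\xi=0$ for $i\in I$, with $g_j(x)+Dg_j(x)\xi<0$ whenever $g_j(x)\ge0$, and with $x^T\xi<0$ if $|x|=1$.

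They also show that this condition makes the feasible sets of their embeddings homeomorphic to convex sets. This leaves two questions open. How large must $T$ be? Does the hidden convexity allow some other method to skip the connecting curve?

We classify the most favourable case, $m=n$ and $J=\emptyset$, and then return to the case $m<n$ of [13]. For $m=n$ the embedding

$$h(x)=(1-t)h(0),\qquad x\in E,\quad t\in[0,1],\tag{1.1}$$

has exactly one solution for each $t$, and this solution is regular. There are no turning points and no further components.

An *instance* consists of $n$, an integer $K\ge2$ and a rational $\varepsilon\in(0,1)$, both in binary, and a description of maps $h:\mathbb R^n\to\mathbb R^n$ and $D:\mathbb R^n\to\mathbb R^{n\times n}$. The map $D$ is the claimed Jacobian. The descriptions come from a *polynomially computable family* (cf. [6]): at a rational point the values are rational, and they can be computed in time polynomial in the lengths of the description and of the point. We use the following conditions.

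- (B1) $\|h(x')-h(x)-D(x)(x'-x)\|\le K\|x'-x\|^2$, $\ \|h(x')-h(x)\|\le K\|x'-x\|$, and $\|D(x)\|\le K$.
- (B2) $\|x'-x\|\le K\|h(x')-h(x)\|$.
- (B3) $D(x)$ is nonsingular and $x^TD(x)^{-1}h(x)\ge 1/K$.
- (B4) $\max_i\,(x_i'-x_i)(h_i(x')-h_i(x))\ge\|x'-x\|^2/K$.

The first problem is the quantitative form of the EnMFCQ. Every square $C^2$ system that satisfies the EnMFCQ fulfils its assumptions for some $K$ (Lemma 2.5).

$(Q_1)$ Assume (B1), (B2) for $|x|,|x'|\le1+1/K$, and (B3) for $1-1/K\le|x|\le1$. Find $x\in E$ with $\|h(x)\|\le\varepsilon$.

The second is its counterpart without a boundary. It is the computational form of Hadamard's theorem (Theorem 2.3).

$(Q_2)$ Assume (B1), (B2) on $\mathbb R^n$. Find $x$ with $\|h(x)\|\le\varepsilon$.

The third is the complementarity problem for a *uniform P-function*. It has a unique exact solution [19] and is a classical domain of pathfollowing [17].

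$(Q_3)$ Assume (B1), (B4) for $x,x'\ge0$. Find $x\ge0$ with $\|\min\{x,h(x)\}\|\le\varepsilon$, the minimum being taken componentwise.

As usual, rational points at which an assumption fails are also accepted as an answer. Such an answer is called a *violation*. A polynomial-time reduction is *promise-preserving* if it maps instances without violations to instances without violations. The class UEOPL of Fearnley, Gordon, Mehta and Savani [8] is recalled in Section 2. Throughout, $r\ge2$ is an arbitrary fixed integer.

**Theorem 1.1** *The problems $(Q_1)$, $(Q_2)$, $(Q_3)$ are UEOPL-complete under promise-preserving reductions. More precisely:*

- *(i) For every polynomially computable family they belong to UEOPL.*
- *(ii) There is such a family for which each of them is UEOPL-hard. The reductions map instances without violations to functions of class $C^r$.*

The next result needs no complexity-theoretic assumption.

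**Theorem 1.2** *For each $n$ and each of $(Q_1)$, $(Q_2)$, $(Q_3)$ there is a probability distribution on $C^r$ instances without violations, with $\log K$ and $\log(1/\varepsilon)$ polynomially bounded in $n$, that has the following property. Every deterministic or randomized method that knows $h$ only through its derivatives of orders $0,\dots,r$ at no more than $2^n-2$ adaptively chosen points succeeds with probability at most $2^{-n}$.*

**Corollary 1.3** *Restrict $(P)$ to $C^r$ data that satisfy the EnMFCQ and have a non-empty feasible set $M\subseteq E$. Each of the following tasks is hard for the promise version of UEOPL and obeys the bound of Theorem 1.2:*

- *(i) finding a feasible point, for $n$ variables, no equation and one inequality;*
- *(ii) satisfying the equations up to $\varepsilon$, for $n+1$ variables, $n$ equations and one inequality, even if $M$ is a line segment.*

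*In these instances the EnMFCQ holds with margins that have polynomially many digits.*

**Remark 1.4** The closest earlier work is [8]. It places the P-matrix linear complementarity problem, piecewise linear contractions and unique sink orientations in UEOPL, and conjectures that they are complete. It proves completeness for a combinatorial problem, One-Permutation Discrete Contraction. We know of no earlier completeness result for UEOPL that concerns a classical theorem of analysis. For $(Q_3)$, Theorem 1.1 proves the nonlinear analogue of the conjecture on P-matrices. The linear case remains open.

Exponential black-box bounds are known for Brouwer fixed points [15] and for continuous local search [16]. They do not provide instances with an everywhere nonsingular Jacobian. On the other hand, polynomially many evaluations suffice for two prominent kinds of uniform P-functions: strongly monotone maps (cf. [18]) and maps $x-\varphi(x)$ with $\varphi$ a contraction of a cube in the maximum norm [5]. Theorem 1.2 shows that this fails for the whole class.

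Our construction stores checkpoints of a long computation by repeated halving. This idea is due to Bennett [3] and is used in [4, 16, 8]. The new steps are to realize it by a diffeomorphism, so that *every* right-hand side has a unique regular solution, and to turn that diffeomorphism into a P-function. $\square$

## 2 Theoretical background

UEOPL consists of the search problems that reduce in polynomial time to the following problem [8]. Circuits $S,P$ on bit strings and a circuit $V$ with values in $\{0,\dots,2^n-1\}$ are given, with $P(0)=0\ne S(0)$ and $V(0)=0$. One seeks a string $u$ with $P(S(u))\neq u$, or one of these violations:

- (V1) $u\ne S(u)$ with $P(S(u))=u$ and $V(S(u))\le V(u)$;
- (V2) $u\ne0$ with $S(P(u))\ne u$;
- (V3) distinct $u,u'$, neither fixed by $S$, with $V(u)=V(u')$ or $V(u)<V(u')<V(S(u))$.

The promise version admits only instances without violations. We work with an equivalent problem, whose promise version is Sink-of-Verifiable-Line [1, 4].

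**Definition 2.1** An instance of LINE consists of a power of two $T$, an integer $N\ge3$, and two circuits. The first tests whether a pair $(i,u)$, with *level* $i\in\{0,\dots,T\}$ and *name* $u\in\{0,\dots,N-1\}$, is a *vertex*. The pair $(0,0)$ is a vertex. The second circuit computes a name $\sigma(i,u)$. One seeks

- (L1) a vertex on level $T$,

or one of the violations

- (L2) a vertex $(i,u)$ with $i<T$ such that $(i+1,\sigma(i,u))$ is not a vertex;
- (L3) two vertices on the same level. $\square$

Without violations the vertices are the pairs $(i,v_i)$ for a single sequence $v_0=0,v_1,\dots,v_T$, and $\sigma(i,v_i)=v_{i+1}$.

**Theorem 2.2** (cf. [8]). *LINE is UEOPL-complete under promise-preserving reductions.*

**Proof.** In [8] the problem UniqueForwardEOPL+1 is placed in UEOPL by a promise-preserving reduction. It has only a successor and a potential. It asks for a vertex whose successor is not a vertex with potential larger by one, and its violations are pairs of vertices with equal potential. LINE is a special case: take the level as potential and give the vertices on level $T$ a non-vertex as successor.

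Conversely, let $S,P,V$ be given and put $T=2^n$. Call $u$ *final* if $P(S(u))\ne u$ or (V1) holds. Call it *inner* if it is not final and $S(u)\ne u$. Let $(i,u)$ be a vertex if $V(u)\le i$ and either $u$ is final, or $u$ is inner and $i<V(S(u))$. Put $\sigma(i,u)=S(u)$ if $u$ is inner and $V(S(u))=i+1$, and $\sigma(i,u)=u$ otherwise.

The successor of an inner string is inner or final, so (L2) never occurs. (L1) gives a final string, and (L3) gives a final string or (V3). If (V1) and (V2) do not occur, iterating $P$ leads from every inner or final string back to $0$ through inner strings. Then each level has exactly one vertex. $\square$

A *P-matrix* is a square matrix all of whose principal minors are positive.

**Theorem 2.3** ([14]). *If $h\in C^1(\mathbb R^n,\mathbb R^n)$ and $\|Dh(x)^{-1}\|\le K$ for all $x$, then $h$ is a diffeomorphism of $\mathbb R^n$. In particular, (B2) holds.* $\square$

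**Theorem 2.4** ([10, 20]). *If $h\in C^1(\mathbb R^n,\mathbb R^n)$ and $Dh(x)$ is a P-matrix for all $x$, then for all $x\ne x'$ there is an $i$ with $(x_i'-x_i)(h_i(x')-h_i(x))>0$.* $\square$

The next lemma is the usual argument with the global Newton flow (cf. [21]).

**Lemma 2.5** *Let $m=n$, $J=\emptyset$, $h\in C^2$, and let the EnMFCQ hold. Then (1.1) has exactly one solution for each $t$, and the assumptions of $(Q_1)$ hold with $D=Dh$ for all large $K$.*

**Proof.** The field $\xi=-Dh^{-1}h$ points into $E$ on the boundary. Its flow $\phi_s$, $s\ge 0$, therefore preserves $E$, and $h(\phi_s x)=e^{-s}h(x)$. The speed decays exponentially, so $\phi_s$ converges uniformly to a continuous map from $E$ into the finite set of zeros of $h$ in $E$. This map is a constant $x^*$.

If $h(x)=h(x')$, then $\phi_sx=\phi_sx'$ for large $s$, because $h$ is injective near $x^*$. Hence $x=x'$. The trajectory of $0$, together with $x^*$, solves (1.1). Finally, a local diffeomorphism that is injective on a compact set is bi-Lipschitz on a neighbourhood of it. This gives (B2), while (B1) and (B3) follow from compactness. $\square$

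## 3 On the complexity of connecting curves

We begin with the lower bounds. Fix a piecewise polynomial $C^r$ function $\theta$, with rational coefficients and breakpoints, such that $\theta=0$ on $(-\infty,0]$, $\theta=1$ on $[1,\infty)$ and $0\le\theta'\le2$. Put

$$b(t)=\theta(2-4|t|),\qquad \chi(t)=\theta\Big(\frac{5N-|t|}{4N}\Big),\qquad \omega(t)=\theta(3-16|t|)+\theta(16|t|-5).$$

These are $C^r$ functions with values in $[0,1]$, and:

- $b=1$ for $|t|\le\frac14$, and $b=0$ for $|t|\ge\frac12$;
- $\chi=1$ for $|t|\le N$, $\chi=0$ for $|t|\ge5N$, and $|\chi'|\le\frac1{2N}$;
- $\omega=1$ for $|t|\le\frac18$ and for $|t|\ge\frac38$, and $\omega=0$ near $|t|=\frac14$.

At a zero of $\theta$, $b$ or $\chi$, all derivatives of that function up to order $r$ vanish.

Let $v=(v_0,\dots,v_{2^n})$ be any sequence in $\{0,\dots,N-1\}$ with $v_0=0$. We define $y=F_v(x)$ for $x\in\mathbb R^n$ in two passes. Start with $i_n=0$ and $a_n=n$, and put for $k=n,\dots,1$

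$$w_k=v_{i_k+2^{k-1}},\qquad a_{k-1}=a_k\,\omega(x_k-w_k)\,\chi(x_k/5),\qquad
i_{k-1}=\begin{cases}i_k+2^{k-1}&\text{if }|x_k-w_k|<\frac14,\\ i_k&\text{otherwise.}\end{cases}\tag{3.1}$$

Then put for $k=1,\dots,n$

$$\beta_k=\prod_{j<k}b(2^ky_j),\qquad c_k=\theta(a_k-k+1)\,\chi(x_k)\,\beta_k,\qquad y_k=x_k-w_kc_k.\tag{3.2}$$

The variables $x_1,\dots,x_k$ are responsible for the $2^k$ steps of the sequence that begin at $i_k$, and $x_k$ is to store the midpoint $w_k$. While it does not, the lower variables work on the first half. Once it does, they work on the second half. The factor $\omega$ switches them off during the change.

**Lemma 3.1** *The map $F_v$ has the following properties.*

- *(i) It is of class $C^r$. Near any point it is given by (3.1), (3.2) with $w_1,\dots,w_n$ frozen at their values at that point.*
- *(ii) $F_v(x)=x$ for $\|x\|\ge25N$.*
- *(iii) All leading principal minors of $DF_v(x)$ are at least $2^{-n}$.*
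- *(iv) Its first and second partial derivatives are bounded by $B:=(2^nN)^c$, where the integer $c$ depends only on $\theta$.*

**Proof.** (i) If $|x_l-w_l|\ne\frac14$ for all $l$, then all $w_k$ are locally constant. Otherwise let $l$ be the largest index with equality. Then $w_k$ is locally constant for $k\ge l$, and $a_{l-1}=0$ near $x$. Hence $y_j=x_j$ near $x$ for all $j<l$, whatever the values $w_j$ are.

(ii) Let $|x_l|\ge25N$. Then $a_j=0$ for $j<l$, and $\chi(x_l)=0$. So $y_j=x_j$ for $j\le l$. Since $|y_l|\ge25N$, we have $\beta_k=0$ for $k>l$.

(iii) The numbers $w_k$ and $a_k$ depend only on $x_{k+1},\dots,x_n$. Consider the leading $k\times k$ block of $DF_v$. By (3.2), its last row is a linear combination of its other rows plus $(0,\dots,0,d_k)$, where

$$d_k=1-w_k\,\theta(a_k-k+1)\,\chi'(x_k)\,\beta_k\ge\tfrac12 .$$

So the $k$-th leading minor equals $d_1\cdots d_k$.

(iv) If $\beta_k=0$ at $x$, then its derivatives vanish there. If $\beta_k\ne0$, then $|y_j|<2^{-k-1}$ for all $j<k$. In that case $\beta_j=1$ near $x$ for all $j<k$, so that

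$$y_j=x_j-w_j\,\theta(a_j-j+1)\,\chi(x_j),\qquad j<k.\tag{3.3}$$

Thus the recursion in (3.2) never compounds. Each $a_j$ is $n$ times a product of functions of distinct single variables, with values in $[0,1]$ and bounded derivatives. So the functions (3.3) have first and second partial derivatives of size $O(n^2N)$. The product and chain rules applied to (3.2) now give the bound. $\square$

**Lemma 3.2** *Let $0\le l\le n$. Suppose that $a_l\ge l$ and $|y_j|\le2^{-l-2}$ for all $j\le l$. Then $|x_j-w_j|\le\frac18$ for all $j\le l$, and $i_0+1=i_l+2^l$.*

**Proof.** The case $l=0$ is trivial. Otherwise we treat $j=l,\dots,1$ in turn and maintain $a_j=a_l$. We have $\theta(a_j-j+1)=1$ and $\beta_j=1$, so $y_j=x_j-w_j\chi(x_j)$. The function $t\mapsto t-w_j\chi(t)$ is strictly increasing. It takes the value $y_j$ at $t=w_j+y_j\in[-N,N]$. Hence $x_j=w_j+y_j$ with $|y_j|\le\frac18$. By (3.1), $a_{j-1}=a_j$ and $i_{j-1}=i_j+2^{j-1}$. Summation gives the last claim. $\square$

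The definition of $F_v$ refers to remote members of the sequence. Nevertheless, $F_v$ can be evaluated with $n$ vertex tests and one call of $\sigma$. The following procedure makes sense for every instance of LINE with $T=2^n$.

*Procedure EVAL$(x)$.*

1. Start with $i_n=0$, $a_n=n$ and the current vertex $(0,0)$.
2. For $k=n,\dots,1$, round $x_k$ to a nearest integer $u_k$ and test whether $(i_k+2^{k-1},u_k)$ is a vertex.
   - If it is (a *hit*), use $w_k=u_k$ to compute $a_{k-1}$ and $i_{k-1}$ by (3.1). If $i_{k-1}\neq i_k$, this vertex becomes the current one.
   - If it is not (a *miss*), put $i_{k-1}=i_k$ and $a_{k-1}=a_k\chi(x_k/5)$.
3. For the current vertex $(i_0,u)$ compute $u^+=\sigma(i_0,u)$.
4. Evaluate (3.2), with $w_k=u^+$ for every miss $k$. Obtain derivatives by differentiating the formulas used, with all $w_k$ held fixed.

**Lemma 3.3** *At rational points EVAL runs in polynomial time. It tests each level at most once. On an instance without violations, with sequence $v$, it returns $F_v(x)$ and its derivatives up to order $r$.*

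**Proof.** By (3.3), each $y_k$ is an expression of bounded depth in products of $O(n)$ factors. So all numbers have polynomial length. Since $i_k$ is a multiple of $2^k$, the tested levels are distinct.

At a miss we have $|x_k-w_k|\ge\frac12$ for the true $w_k$. Hence $\omega(x_k-w_k)=1$ near $x$, and step 2 reproduces (3.1). For step 4 we use induction on $k$, and only a miss needs an argument.

*Case I:* $c_k=0$. One factor of $c_k$ vanishes together with its derivatives up to order $r$. So the value used for $w_k$ is irrelevant.

*Case II:* $c_k\ne0$. Then $a_k>k-1$, $|x_k|<5N$, and $|y_j|<2^{-k-1}$ for $j<k$. Consequently $a_{k-1}=a_k$, and Lemma 3.2 applies with $l=k-1$. It gives $i_0+1=i_k+2^{k-1}$. So $u^+=v_{i_0+1}$ is the true $w_k$. $\square$

Lemma 3.1 controls only the leading minors. One fixed linear change of variables controls all principal minors. The graded scaling used here is in the spirit of Fisher and Fuller [9].

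**Lemma 3.4** *Let $\delta^{-1}:=2^{3n+1}(n!)^3n^{2n^2}B^n$, and let $A$ be the Vandermonde matrix $A_{ij}=(i\delta)^{j-1}$, $1\le i,j\le n$. Let $G$ be any $n\times n$ matrix with entries bounded by $B$ and leading principal minors at least $2^{-n}$. Then all principal minors of $AGA^T$ are at least $2^{-n-1}\delta^{n^2}$.*

**Proof.** Put $U_{ij}=i^{j-1}$, and $s(\alpha)=\sum_{j\in\alpha}(j-1)$ for an index set $\alpha$. For an index set $\nu$ of size $k$, the Cauchy-Binet formula gives

$$\det(AGA^T)_{\nu\nu}=\sum_{\alpha,\alpha'}\delta^{s(\alpha)+s(\alpha')}\det U_{\nu\alpha}\,\det G_{\alpha\alpha'}\,\det U_{\nu\alpha'},$$

where $\alpha,\alpha'$ range over the sets of size $k$. For $\alpha=\{1,\dots,k\}$, the number $\det U_{\nu\alpha}$ is a Vandermonde determinant and a non-zero integer. So the term with $\alpha=\alpha'=\{1,\dots,k\}$ is at least $2^{-n}\delta^{k(k-1)}$.

There are fewer than $4^n$ other terms. Each has modulus at most $\delta^{k(k-1)+1}(n!\,n^{n^2})^2\,n!\,B^n$. Together they amount to at most $2^{-n-1}\delta^{k(k-1)}$. $\square$

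Call a positive rational number *moderate* if it can be computed from $n$ and $N$ in time polynomial in $n+\log N$. Let $e=(1,\dots,1)^T$ and $R:=100nN\lceil\|A^{-T}\|\rceil$, and define

$$h_v(z):=A\,F_v(RA^Tz).\tag{3.4}$$

**Theorem 3.5** *There are moderate $K$ and $\varepsilon$ such that the following holds for every $v$.*

- *(i) With $D=Dh_v$, the map $h_v$ satisfies (B1), (B2) and (B4) on $\mathbb R^n$. For $|z|\ge\frac12$ it equals $RAA^Tz$ and satisfies (B3).*
- *(ii) If $\|h_v(z)\|\le\varepsilon$, then $\|F_v(RA^Tz)\|\le2^{-n-2}$.*
- *(iii) If $z+e\ge0$ and $\|\min\{z+e,h_v(z)\}\|\le\varepsilon$, then $\|h_v(z)\|\le\varepsilon$.*

**Proof.** Write $h=h_v$.

(i) Lemma 3.1(iv) gives (B1) and a moderate bound $L\ge1$ for $\|Dh\|$. If $|z|\ge\frac12$, then $\|RA^Tz\|\ge50N$. So $h(z)=RAA^Tz$ near such a point, and $z^TDh(z)^{-1}h(z)=|z|^2\ge\frac14$. Since (B4) implies (B2), it remains to prove (B4).

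By Lemma 3.4, the principal minors of $Dh=R\,A\,DF_v\,A^T$ have a moderate lower bound. For $0<\gamma\le1$, subtracting $\gamma$ from the diagonal changes each of them by at most $\gamma\,2^nn!\,L^n$. Hence there is a moderate $\gamma\le 1$ such that Theorem 2.4 applies to $h(z)-\gamma z$.

Put $\Lambda=2L/\gamma$ and let $d=z'-z\ne0$. One of the $n+1$ disjoint intervals

$$\big(\Lambda^{-l-1}\|d\|,\ \Lambda^{-l}\|d\|\big],\qquad l=0,\dots,n,$$

contains none of the numbers $|d_i|$, and its index $l$ is not $0$. Let $\bar d\ne0$ arise from $d$ by replacing with zero all components of modulus at most $\Lambda^{-l-1}\|d\|$. Theorem 2.4 gives an $i$ with

$$\bar d_i\,\big(h_i(z+\bar d)-h_i(z)\big)>\gamma\bar d_i^{\,2}.$$

For this $i$ we have $\bar d_i=d_i$, $|d_i|>\Lambda^{-l}\|d\|$ and $\|d-\bar d\|\le|d_i|/\Lambda$. Therefore

$$d_i\big(h_i(z')-h_i(z)\big)\ge\gamma d_i^2-\frac L\Lambda d_i^2\ge\frac\gamma2\Lambda^{-2n}\|d\|^2 .$$

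This is (B4) with a moderate constant.

(ii) Take $\varepsilon\le2^{-n-2}/\|A^{-1}\|$.

(iii) Take in addition $\varepsilon<\min\{\frac12,(2n\|A^{-T}\|^2)^{-1}\}$. If $z_i+1>\varepsilon$, then $|h_i(z)|\le\varepsilon$. So it suffices to exclude an index with $z_i+1\le\varepsilon$.

At such an index, $z_i<-\frac12$ and $h_i(z)\ge-\varepsilon$. Thus $z_jh_j(z)\le\varepsilon|z_j|$ holds for all $j$, and $h(z)=RAA^Tz$ by (i). It follows that

$$\|z\|^2/\|A^{-T}\|^2\le z^Th(z)\le n\varepsilon\|z\|.$$

This contradicts $\|z\|>\frac12$. $\square$

**Proof of Theorem 1.1(ii).** Let any instance of LINE with $T=2^n$ be given. Define $h$ and $D$ by (3.4) and the chain rule, with the output of EVAL in place of $F_v$ and $DF_v$. Take $K$ and $\varepsilon$ from Theorem 3.5. For $(Q_3)$ use the translate $x\mapsto h(x-e)$. By Lemma 3.3 these maps form a polynomially computable family. By Theorem 3.5(i) the reduction is promise-preserving.

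An answer to the constructed instance consists of one or two points. Run EVAL for them. Collect $(0,0)$, all hits and the pairs $(i_0+1,u^+)$. If one of the last pairs is not a vertex, we have found (L2). If two different collected vertices share a level, we have found (L3).

Otherwise define a sequence $v$ as follows. On a level with a collected vertex, $v_i$ is its name. On any other level, $v_i$ is a name that was not tested on that level. Such a name exists since $N\ge3$. The sequence $v$ is needed only for the argument and is not computed.

The runs of EVAL are identical to its runs on the violation-free instance with sequence $v$. So $h$ and $D$ agree with $h_v$ and $Dh_v$ at the points in question. By Theorem 3.5(i), the answer is not a violation. By Theorem 3.5(ii), (iii) and Lemma 3.2 with $l=n$, its run ends with $i_0+1=2^n$. So we have collected a vertex of type (L1). $\square$

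**Proof of Theorem 1.2.** Let $N=8^n$, and choose $v_1,\dots,v_{2^n}$ independently and uniformly. Use $h_v$, translated for $(Q_3)$. By fixing its random bits we may assume that the method is deterministic. Count its output as a further query, so that there are at most $2^n-1$ queries. Answer them by EVAL.

Call the $j$-th query *lucky* if it has a hit on a level $\ge j$. If it is not lucky, then $i_0\le j-1$, and the answer can be computed from $v_0,\dots,v_j$ by treating all tests on levels $\ge j$ as misses.

Consider the simulated run in which every query is answered in this way. It agrees with the true run up to the first lucky hit. In the simulated run, the $n$ tests of the $j$-th query depend only on $v_0,\dots,v_{j-1}$. So each test on a level $\ge j$ names the true vertex with probability at most $1/N$. A lucky query therefore occurs with probability at most $n2^n/N\le2^{-n}$.

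By Theorem 3.5 and Lemma 3.2, a correct output has a hit on level $2^n-1$. It is therefore lucky. $\square$

**Proof of Corollary 1.3.** Let $h=h_v$, and let $\xi(x)=-Dh(x)^{-1}h(x)$. This field has a moderate bound on $E$ and equals $-x$ for $|x|\ge\frac12$. By Theorem 3.5(ii) and Lemma 3.1(ii), all points with $\|h(x)\|\le\varepsilon$ satisfy $|x|<\frac12$. This includes the zero $x^*$ of $h$.

(i) Take $g=|h|^2-\varepsilon^2$. Then $g+Dg\,\xi=-|h|^2-\varepsilon^2\le-\varepsilon^2$, and $x^T\xi=-1$ for $|x|=1$.

(ii) Add a variable $x_0$ and take the constraints $h(x)=0$ and $x_0^2-\frac14\le0$. Then $M=\{x^*\}\times[-\frac12,\frac12]$. Use the vector $(\xi(x),-Cx_0)$ with $C\ge1$. The linearized inequality has value at most $-\frac14$. On the unit sphere, $x^T\xi(x)-Cx_0^2\le-1$ if $|x|\ge\frac12$. Otherwise $x_0^2\ge\frac34$, and a moderate $C$ gives the same bound.

In both cases a query to the constraints costs one query to $h$, and an answer gives a point with $\|h(x)\|\le\varepsilon$. $\square$

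For the upper bound we follow the curve (1.1). The difficulty is that LINE needs a *unique* vertex on each level, whereas approximate solutions are never unique. We therefore follow a piecewise linear interpolant (cf. [2]) exactly.

**Proof of Theorem 1.1(i).** We first reduce $(Q_1)$ and $(Q_2)$ to LINE. Put

$$Z=\lceil\max\{n,K,\|h(0)\|,1/\varepsilon\}\rceil,\qquad \eta=\frac1{100Z^7},\qquad \kappa=16nK^2\eta\le\tfrac12 .$$

Let $T$ be the least power of two with $T\ge4Z^2/\eta$, and put $y^i=(1-i/T)h(0)$.

The hyperplanes $x_j\in\eta\mathbb Z$ and $x_j-x_l\in\eta\mathbb Z$ cut $\mathbb R^n$ into the simplices of the Freudenthal-Kuhn triangulation. Let $\tilde h$ be affine on each simplex and equal to $h$ on $\eta\mathbb Z^n$. The $j$-th column of its matrix on a simplex is $(h(z+\eta e_j)-h(z))/\eta$, where $z$ and $z+\eta e_j$ are corners of that simplex and $e_j$ is the $j$-th unit vector.

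*Step 1: local estimates.* Let $x$ be rational, with $x\in E$ in the case of $(Q_1)$, and write $D=D(x)$. Each of the following statements either holds or yields a violation in polynomial time.

- (a) $D$ is nonsingular and $\|D^{-1}\|\le2K$.
- (b) $\|\tilde h(x)-h(x)\|\le K\eta^2$.
- (c) For a given simplex that meets the cube $\|z-x\|\le\eta$, the matrix $G$ of $\tilde h$ on it satisfies $\|D^{-1}G-\mathrm{Id}\|\le\kappa$.
- (d) For given rational $z,z'$ in this cube, $\|D^{-1}(\tilde h(z')-\tilde h(z))-(z'-z)\|\le\kappa\|z'-z\|$.

If (a) fails, linear algebra gives a $d$ with $\|d\|=\eta$ and $\|Dd\|<\eta/(2K)$. Then $x$ and $x+d$ violate (B1) or (B2). For (b), apply (B1) to $x$ and the corners of its simplex and take the convex combination. In (c) the corners lie within $2\eta$ of $x$. So (B1) bounds each column of $G-D$ by $8K\eta$, and (a) gives the claim. For (d), apply (c) to the $O(n^2)$ simplices that cover the segment from $z$ to $z'$.

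All points used lie in the domain of the assumptions. Below we check these statements whenever we use them, and stop if a violation appears.

*Step 2: vertices.* Names encode rational vectors in lowest terms, of length at most $\ell$, and the name $0$ encodes the origin. Here $\ell$ bounds the length of the solution of every nonsingular system "affine piece of $\tilde h$ equals $y^i$", for simplices in the cube $\|z\|\le(T+2)\eta$. A polynomial $\ell$ suffices, since the family is polynomially computable.

Let $(i,x)$ be a vertex if $\tilde h(x)=y^i$ and $\|x\|\le i\eta$. For $(Q_1)$ we also require $x\in E$. Then $(0,0)$ is a vertex.

*Step 3: the successor.* For a vertex $(i,x)$ with $i<T$, iterate

$$z^0=x,\qquad z^{j+1}=z^j-D^{-1}\big(\tilde h(z^j)-y^{i+1}\big).$$

The first step has length at most $2K\|h(0)\|/T\le\eta/2$. By (d) and induction,

$$\|z^{j+1}-z^j\|\le2^{-j-1}\eta,\qquad\|z^j-x\|\le(1-2^{-j})\eta.$$

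Each step applies an affine map whose coefficients have polynomially bounded length. So polynomially many steps take polynomial time.

Choose a simplex containing $z^j$, and let $x^+$ be the point at which its affine piece takes the value $y^{i+1}$. By (c), $x^+$ exists uniquely, and $\|x^+-z^j\|\le2\|z^{j+1}-z^j\|\le2^{-j}\eta$. Both $x^+$ and the inequalities defining the simplex have polynomial length, independently of $j$. So $x^+$ lies in the simplex once $j$ exceeds a suitable polynomial.

For such a $j$ we put $\sigma(i,x)=x^+$. Then $\tilde h(x^+)=y^{i+1}$ and $\|x^+-x\|\le\eta$. If a check fails, or if $(i,x)$ is not a vertex, we put $\sigma(i,x)=0$.

For $(Q_1)$ we must also show $x^+\in E$. This is clear if $|x|<1-1/K$. Otherwise check (B3) at $x$, and put $d=x^+-x$ and $u=(T-i)d$. Since $(T-i)(y^{i+1}-y^i)=-y^i$, statement (d) gives $\|u+D^{-1}y^i\|\le\kappa\|u\|$. With (a) and (b) we obtain

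$$\|u\|\le4Z^2,\qquad\|u+D^{-1}h(x)\|\le4\kappa Z^2+2Z^2\eta^2.$$

Therefore

$$(T-i)\big(|x^+|^2-|x|^2\big)=2x^Tu+d^Tu\le-\frac2K+136Z^6\eta<0 .$$

*Step 4: decoding.* An answer (L1) has $\tilde h(x)=0$, so (b) gives $\|h(x)\|\le\varepsilon$ or a violation. An answer (L2) gives a violation by Step 3.

An answer (L3) gives $x\ne x'$ with $\tilde h(x)=\tilde h(x')$. If $\|x'-x\|\le\eta$, then (d) fails. Otherwise (b) fails, or $\|h(x')-h(x)\|\le2K\eta^2<\eta/K$, which violates (B2).

Thus (L2) and (L3) always yield violations, and the reduction is promise-preserving.

*Step 5: reduction of $(Q_3)$ to $(Q_2)$.* We use a standard smoothing of the normal map. Let $\mu=\varepsilon/2$. Put $p(t)=(t+\mu)^2/(4\mu)$ for $|t|\le\mu$, and $p(t)=\max\{t,0\}$ otherwise. Then $0\le p'\le1$, $\ t-p(t)=-p(-t)$, and $0\le\min\{p(t),p(-t)\}\le\mu/4$. Applying $p$ componentwise, define

$$H(z)=h(p(z))+z-p(z),$$

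with the claimed Jacobian given by the chain rule. If $\|H(z)\|\le\varepsilon/2$, then $x=p(z)$ solves $(Q_3)$.

Now let $z,z'$ be given, and suppose that $x=p(z)$ and $x'=p(z')$ satisfy (B1) and (B4). Since $p'$ has Lipschitz constant $1/\varepsilon$, the map $H$ satisfies (B1) at $z,z'$ with the constant $K'=\lceil3K^2/\varepsilon\rceil$.

Put $w=z-p(z)$, and write $\Delta$ for differences between the two points. Then $\Delta x_i\Delta w_i\ge0$ for all $i$. For the maximizing index in (B4),

$$\|\Delta x\|^2/K\le\Delta x_i\,\Delta h_i\le\Delta x_i\,\Delta H_i .$$

Hence $\|\Delta x\|\le K\|\Delta H\|$ and $\|\Delta w\|=\|\Delta H-\Delta h\|\le(1+K^2)\|\Delta H\|$. Adding these gives (B2) for $H$ with $K'$. So every violation for $H$ yields one for $h$. Theorem 2.2 completes the proof. $\square$

## 4 Illustrative examples

**Example 4.1** Let $n=2$ and $v_1,v_2\ge1$. For $\|x\|\le N$, the map $F_v$ reads

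$$y_1=x_1-w_1\,\theta\big(2\omega(x_2-v_2)\big),\qquad y_2=x_2-v_2\,b(4y_1),$$

where $w_1=v_3$ if $|x_2-v_2|<\frac14$, and $w_1=v_1$ otherwise. On the curve $F_v(x)=(1-t)F_v(0)$ we have $y_1=-(1-t)v_1$ and $x_2=v_2\,b(4y_1)$.

First $x_1$ moves from $0$ towards $v_1$ while $x_2=0$. Near $x_1=v_1$ the name $v_2=\sigma(1,v_1)$ becomes available, and $x_2$ rises to $v_2$. Shortly before it arrives, $x_1$ returns to the vicinity of $0$ and then moves on towards $v_3$. The curve ends at $(v_3,v_2)$.

The parameter $t$ increases throughout, and no singularity occurs. The variable $x_1$ is used twice, and every further variable doubles the length of the encoded sequence.

**Example 4.2** For $q>1$ let

$$G=\begin{pmatrix}1&q\\-q&1-q^2\end{pmatrix},\qquad A=\begin{pmatrix}1&\delta\\1&2\delta\end{pmatrix}.$$

Both leading minors of $G$ equal $1$, but $G$ is not a P-matrix. The matrix $AGA^T$ has determinant $\delta^2$ and diagonal entries $1-\delta^2(q^2-1)$ and $1-4\delta^2(q^2-1)$. So it is a P-matrix for small $\delta>0$. Its symmetric part remains indefinite. Thus Lemma 3.4 produces the P-property without producing monotonicity, to which cutting plane methods would apply.

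## 5 Concluding remarks

**Remark 5.1** Corollary 1.3 applies to every method that uses values and derivatives of the data. This includes pathfollowing for the three embeddings of [13], with or without jumps. The cost does not come from singularities. Take $f=x_0^2$ in Corollary 1.3(ii), and embed the equations as in (1.1). For every $t$ the feasible set is then a segment, and the only stationary point is the non-degenerate global minimizer. $\square$

**Remark 5.2** In [13] it is stressed that the EnMFCQ restricts the constraints and leaves the objective free. The two sides have different complexities. With an arbitrary smooth objective, finding a stationary point on a square is already complete for the class CLS [7], which strictly contains UEOPL in the black-box model [12]. Solving a square system of constraints under the EnMFCQ is complete for UEOPL. $\square$

**Remark 5.3** The discretization in the proof of Theorem 1.1(i) has $T=O(Z^9)$ points. So pathfollowing is polynomial in $n$, $K$, $\|h(0)\|$ and $1/\varepsilon$. Theorem 1.2 shows that no black-box method is polynomial in $n$ and the logarithms of the other three quantities.

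Since the reductions are promise-preserving, the hardness of Sink-of-Verifiable-Line under the cryptographic assumptions of [4] also transfers. Under those assumptions, even a method that may inspect the program for $h$ cannot solve all instances without violations in polynomial time. $\square$

**Remark 5.4** Three questions remain open here. Our hard instances have growing dimension, and we do not classify the problems for fixed $n\geq 2$. For $m<n$ and for inequalities we prove hardness, but not membership in UEOPL. Finally, our P-functions are nonlinear in an essential way, so the P-matrix linear complementarity problem is not settled. $\square$
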